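\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Matching Game Learning in Cooperative D2D Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the algorithm by which Yuan, Yang, Feng and Hu pair cellular users (CUs) with device-to-device (D2D) relays of unknown quality. Their main theorem says that the learned time allocations converge almost surely and that the matching is stable with probability tending to one. We give a short, self-contained proof. Two extremal choices produce a path to equilibrium, and a one-step inequality gives convergence. Neither the Roth--Vande Vate theorem nor any Markov chain theory is needed. The proof covers every vanishing exploration rate with a divergent sum. We also show that strictness of the CUs' preferences, which the original proof uses tacitly, cannot be dropped.
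\end{abstract}

\begin{IEEEkeywords}
Cooperative D2D communication, stable matching, better reply with inertia, convergence.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} cooperative D2D communication, a D2D pair earns time on a licensed channel by relaying for the CU that owns it. A CU that does not know the relay rates must learn them while competing for relays. Yuan \emph{et al.} \cite{Yuan} designed the algorithm EBRI-Q for this task. Their main result \cite[Theorem 3]{Yuan} is that it learns the bargained time allocations and approaches a stable matching.

Their proof rests on two substantial results. The theorem of Roth and Vande Vate \cite{Roth} supplies a path of matchings, which is then translated into a path of action profiles. Convergence is imported from Chapman \emph{et al.} \cite{Chapman}, whose analysis goes through strong ergodicity of a time-inhomogeneous Markov chain.

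In the literature, the simplest path to stability that we know is that of Ackermann \emph{et al.} \cite{Ackermann}, who move the matched proposers first and the unmatched ones afterwards. Shah \emph{et al.} \cite{Shah} combine it with stochastic stability to analyze a different learning rule. Etesami and Srikant \cite{Etesami} obtain another rule from the weak acyclicity of a similar game. For general weakly acyclic games, the use of inertia to clear a finite memory appears in Young \cite{Young}, and Arslan and Y\"uksel \cite{Arslan} handle estimated payoffs by a recursion over blocks of policy updates.

This paper proves the theorem of \cite{Yuan} using only the second Borel--Cantelli lemma and the strong law of large numbers. We borrow the order of the two stages from \cite{Ackermann}, but work directly with proposals, so that each stage is one extremal choice and nothing has to be translated. We borrow the use of inertia from \cite{Young}. An exponential weight, a standard device of drift analysis \cite{Hajek}, then turns the block recursion into an inequality for a single period of the actual algorithm. No comparison with an idealized process is required.

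One hypothesis must be made explicit. The proof in \cite{Yuan} passes from nearly correct utilities to exactly correct decisions, which presupposes that the CUs' preferences are strict. We state this hypothesis, and show in Section IV that the stability claim is false without it.

\section{System Model and Problem Formulation}
\subsection{System Model}
We recall the model of \cite{Yuan}. The CUs form the set $\mathcal{M}=\{1,\dots,M\}$ and the D2D pairs form the set $\mathcal{N}=\{1,\dots,N\}$, with $M$ and $N$ arbitrary. CU $m$ knows its expected direct rate $R^C_m$. If it cooperates with pair $n$ and cedes a fraction $\alpha$ of the frame, its expected rate is $(1-\alpha)R^C_{mn}$ and that of the pair is $\alpha R^D_n$, where $R^D_n>0$. The fraction $\alpha$ is the \emph{time allocation}.

\emph{Information Assumption:} The relay rate $R^C_{mn}\in(0,\infty)$ is unknown. Successive cooperations with pair $n$ show CU $m$ nonnegative i.i.d.\ samples with mean $R^C_{mn}$.

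\subsection{Matching Based Framework}
\subsubsection{Bargaining Outcome}
Fix $0<\alpha_L\le\alpha_U<1$ and define the continuous function
\begin{equation*}
f_m(R)=\max\Big\{\alpha_L,\min\Big\{\frac{R-R^C_m}{2R},\alpha_U\Big\}\Big\},\quad R>0.
\end{equation*}
The Nash bargaining allocation of \cite{Yuan} and the CU's gain from it are
\begin{equation*}
\alpha^*_{mn}=f_m(R^C_{mn}),\qquad U_{mn}=(1-\alpha^*_{mn})R^C_{mn}-R^C_m.
\end{equation*}

\subsubsection{Matching Game Model}
CU $m$ ranks the pairs by $U_{mn}$ and values being unmatched at $0$. Pair $n$ is \emph{acceptable} to it if $U_{mn}>0$. Pair $n$ ranks the CUs by $\alpha^*_{mn}$ and prefers any CU to none.

\begin{definition}
A one-to-one matching is a \emph{stable matching} (SM) if every matched CU has an acceptable partner, and no CU and D2D pair both strictly prefer each other to their present situation.
\end{definition}

The CUs have \emph{strict preferences} if, for each $m$, the numbers $0,U_{m1},\dots,U_{mN}$ are distinct. Since $U_{mn}$ is strictly increasing in $R^C_{mn}$, this holds almost surely for the random topologies simulated in \cite{Yuan}. Ties on the D2D side are allowed throughout.

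\section{Learning for Matching with Incomplete Information}
We first establish two facts about the game played by the CUs, and then analyze the algorithm.

\subsection{Non-cooperative Game Model}
In the game of \cite{Yuan}, the action $b_m$ of CU $m$ is either a proposal to a pair in $\mathcal{N}$ or the idle action $b_0$. Pair $n$ accepts the proposer with the highest \emph{score} $s_{mn}=\alpha^*_{mn}+w_m$ and rejects the rest. The tie-breaking biases $w_m$ make the scores at each pair distinct and preserve strict inequalities between its allocations. After a common shift of the biases, all scores are positive. The accepted proposals of a profile $\mathbf{b}$ form a matching $\mu_{\mathbf{b}}$.

A proposal costs $\theta>0$, which is smaller than every positive $U_{mn}$. With $u_m(n)=U_{mn}-\theta$ and $u_m(b_0)=0$, the utility is
\begin{equation}\label{utility}
\pi_m(\mathbf{b})=
\begin{cases}
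-\theta, & \text{if CU $m$ is rejected},\\
u_m(b_m), & \text{otherwise}.
\end{cases}
\end{equation}
Given the other actions $\mathbf{b}_{-m}$, a \emph{better reply} of CU $m$ pays strictly more than $b_m$, and a \emph{best reply} pays the maximum. Because $b_0$ pays $0$, a best reply has nonnegative utility and is never rejected. A \emph{pure Nash equilibrium} (PNE) is a profile at which no CU has a better reply. The following observation is from \cite{Yuan}.

\begin{theorem}\label{stable}
Every PNE $\mathbf{b}$ induces a stable matching $\mu_{\mathbf{b}}$.
\end{theorem}
\begin{IEEEproof}
All utilities at $\mathbf{b}$ are nonnegative, so matched CUs have acceptable partners and the other CUs are idle. If $m$ and $n$ strictly preferred each other, a proposal of $m$ to $n$ would be accepted and would be a better reply.
\end{IEEEproof}

In a \emph{best-reply path}, each step moves one CU that has a better reply to a best reply.

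\begin{theorem}\label{path}
From every profile, some best-reply path leads to a PNE.
\end{theorem}
\begin{IEEEproof}
Call a profile \emph{settled} if no accepted CU has a better reply. Among the profiles reachable by best-reply paths, one that maximizes $\sum_m u_m(b_m)$ is settled. Indeed, a step by an accepted CU raises its own term and changes no other term, since the sum ignores rejections.

Let the \emph{threshold} $\tau_n(\mathbf{b})$ be the highest score among the proposers to $n$, or $0$ if there are none. Then
\begin{equation}\label{threshold}
n\text{ would accept }m\text{ against }\mathbf{b}_{-m}\iff s_{mn}\ge\tau_n(\mathbf{b}).
\end{equation}
Among the reachable settled profiles, choose $\mathbf{b}$ to maximize $\sum_n\tau_n(\mathbf{b})$ and, subject to that, the number of idle CUs.

Suppose that some CU $m$ has a better reply, and move it to a best reply. It was not accepted, so no threshold falls. Either it becomes idle or it strictly raises a threshold. Moreover, the new profile is settled. CU $m$ now plays a best reply. By (\ref{threshold}), any other accepted CU was accepted before, keeps its nonnegative utility, and gains no new pair that would accept it. This contradicts the choice of $\mathbf{b}$, so $\mathbf{b}$ is a PNE.
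\end{IEEEproof}

\subsection{Learning Algorithm}
Algorithm 1 restates EBRI-Q. Its parameters are a memory length $L\ge1$, probabilities $\zeta,\xi\in(0,1)$, exploration probabilities $\varepsilon(t)$, and an exploratory offer $\alpha_e>\alpha_U$. Each CU uses fresh independent randomness in every period. The distribution over better replies in step 4 is arbitrary and may depend on the history.

The estimated utility $\hat\pi^t_m$ is (\ref{utility}) computed from what CU $m$ knows after period $t$. It uses $(1-\alpha^t_{mn})\hat R^C_{mn}(t)-R^C_m$ for $U_{mn}$, the score $\alpha^t_{mn}+w_m$ for CU $m$, and the score $\hat\alpha^t_{m'n}+w_{m'}$ for each other CU $m'$. Equal estimated scores are ordered by any fixed rule.\footnote{This is the choice function with biases from footnote 1 of \cite{Yuan}. One could instead apply the biases only to exactly equal estimates. The proof is then unchanged, provided that ties $\alpha^*_{mn}=\alpha^*_{m'n}$ occur only when both unclipped values lie outside $[\alpha_L,\alpha_U]$, since such allocations are eventually estimated exactly.}

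\begin{algorithm}[t]
\caption{EBRI-Q \cite{Yuan}, as run by CU $m$}
\small
\begin{algorithmic}[1]
\State Start from any memory of $L$ profiles ending in $\mathbf{b}^1$, any $\hat R^C_{mn}(1)>0$ and any $\hat\alpha^1_{m'n}$. Put $\alpha^1_{mn}=f_m(\hat R^C_{mn}(1))$.
\For{$t=2,3,\dots$}
\State With probability $\varepsilon(t)$, \emph{explore}: propose to a uniformly random pair $n$, offering $\alpha^{t-1}_{mn}$ with probability $\zeta$ and $\alpha_e$ otherwise.
\State If not exploring, repeat $b^{t-1}_m$ with probability $\xi$. Otherwise draw an action $a\in\mathcal{N}\cup\{b_0\}$ for which $\sum_{i=1}^{L}\hat\pi^{t-1}_m(a,\mathbf{b}^{t-i}_{-m})$ is strictly larger than for $b^{t-1}_m$, repeating $b^{t-1}_m$ if there is none. A proposal to $n$ carries the offer $\alpha^{t-1}_{mn}$.
\State Observe all proposals. Each pair that receives offers cooperates with a CU making the largest one.
\State For each $n$, with $r_1,\dots,r_k$ the samples obtained from $n$ so far, set
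\begin{equation}\label{average}
\hat R^C_{mn}(t)=\frac{\hat R^C_{mn}(1)+r_1+\dots+r_k}{k+1}
\end{equation}
and $\alpha^t_{mn}=f_m(\hat R^C_{mn}(t))$.
\State Let $\hat\alpha^t_{m'n}$ be the latest offer other than $\alpha_e$ made by $m'$ to $n$, or the initial value if there is none.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $\varepsilon(t)\to0$ and $\sum_t\varepsilon(t)=\infty$, as holds for the schedule $\varepsilon(t)=\varepsilon_0t^{-1/(ML)}$ of \cite{Yuan}. Then $\alpha^t_{mn}\to\alpha^*_{mn}$ almost surely for all $m,n$. If the CUs have strict preferences, then also
\begin{equation}\label{goal}
\lim_{t\to\infty}\Pr\{\mu_{\mathbf{b}^t}\text{ is an SM}\}=1.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We consider only periods late enough that $\varepsilon\le1/2$.

\emph{1) Estimates.} With probability at least $2^{-M}(1-\zeta)\varepsilon(t)/N$, CU $m$ is the only explorer and offers $\alpha_e$ to $n$, so it obtains a sample. With probability $\zeta\varepsilon(t)/N$, it explores $n$ and announces $\alpha^{t-1}_{mn}$. Each of these events is determined by the fresh randomness of period $t$. By the second Borel--Cantelli lemma, each occurs infinitely often almost surely. The strong law applied to (\ref{average}) gives $\hat R^C_{mn}(t)\to R^C_{mn}$. Hence $\alpha^t_{mn}$ and $\hat\alpha^t_{mn}$ both tend to $\alpha^*_{mn}$ almost surely.

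Now assume strict preferences. The scores at each pair are distinct, and so are the numbers $-\theta,0,u_m(1),\dots,u_m(N)$ for each $m$. Almost surely, their estimates are therefore eventually in the true order. Thus $\Pr\{G_t\}\to1$, where $G_t$ is the event that $\hat\pi^t$ and $\pi$ give every CU the same better replies at every profile.

\emph{2) Distance to equilibrium.} Suppose that at each move we may name a CU that has a better reply, but cannot control which better reply it takes. Let $\ell(\mathbf{b})$ be the least number of moves within which we can force a PNE from $\mathbf{b}$. Naming one CU at most $N$ times in a row brings it to its unique best reply, so $\ell$ is finite by Theorem \ref{path}. Let $j_t$ be the largest $j\le L$ such that the last $j$ profiles up to $\mathbf{b}^t$ coincide, and put
\begin{equation*}
d_t=L\,\ell(\mathbf{b}^t)+L-j_t .
\end{equation*}
Then $0\le d_t\le D$ for a constant $D$, and $d_t=0$ exactly when the memory consists of $L$ copies of one PNE.

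Condition on the history $\mathcal{F}_t$ up to period $t$, and suppose that $G_t$ holds and $d_t>0$. If $j_t<L$, the distance falls when all CUs repeat their actions. If $j_t=L$, better replies to the memory are better replies to $\mathbf{b}^t$. The distance then falls when the CU named first by an optimal forcing strategy takes a better reply and the others repeat. In both cases, $d_{t+1}\le d_t-1$ with probability at least $c=2^{-M}\xi^M(1-\xi)$.

\emph{3) Drift.} Put $V_t=1-(c/2)^{d_t}\in[0,1]$ and $\delta=(c/2)^D$. On $G_t\cap\{d_t>0\}$,
\begin{equation*}
\mathbb{E}\big[(c/2)^{d_{t+1}}\mid\mathcal{F}_t\big]\ge c\,(c/2)^{d_t-1}=2(c/2)^{d_t},
\end{equation*}
so $\mathbb{E}[V_{t+1}\mid\mathcal{F}_t]\le V_t-\delta\le(1-\delta)V_t$. On $G_t\cap\{d_t=0\}$, no CU has a better reply, so $V_{t+1}=0$ unless some CU explores. Off $G_t$, we use $V_{t+1}\le1$. Altogether,
\begin{equation*}
\mathbb{E}[V_{t+1}]\le(1-\delta)\mathbb{E}[V_t]+M\varepsilon(t+1)+\Pr\{G_t^c\}.
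\end{equation*}
The last two terms vanish as $t\to\infty$. Hence $v=\limsup_t\mathbb{E}[V_t]$ satisfies $v\le(1-\delta)v$, and $v=0$. Since $\Pr\{d_t>0\}\le2\mathbb{E}[V_t]$, the profile $\mathbf{b}^t$ is a PNE with probability tending to one. Theorem \ref{stable} gives (\ref{goal}).
\end{IEEEproof}

\begin{remark}
The exponent $1/(ML)$ plays no role in the proof. For example, $\varepsilon(t)=1/t$ works for every network size and memory length.
\end{remark}

\begin{remark}
Suppose that step 4 gives each better reply probability at least $q>0$, as the uniform distribution does. Then it suffices to exclude ties between two acceptable pairs. Best replies are still unique, so every deviation from a PNE is strictly worse. In the proof, let $G_t$ be the event that each $\hat\pi^t_m$ preserves all strict inequalities between values of $\pi_m$. Let $\ell$ be the length of a shortest best-reply path to a PNE, and replace $c$ by $qc$.
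\end{remark}

\section{An Example with Tied Preferences}
We show that (\ref{goal}) can fail without strict preferences, for any $L$ and any schedule $\varepsilon(t)\to0$. Take $M=N=2$, $[\alpha_L,\alpha_U]=[0.1,0.5]$ and zero biases. Let the channels be constant, with $R^C_1=1$, $R^C_2=2$ and every relay sample equal to $4$. For both pairs $n$,
\begin{equation*}
\alpha^*_{1n}=\tfrac38,\quad \alpha^*_{2n}=\tfrac14,\quad U_{1n}=\tfrac32,\quad U_{2n}=1.
\end{equation*}
The SMs are exactly the two perfect matchings.

Start with $\hat R^C_{11}(1)=\hat R^C_{12}(1)=5$. Let CU 2's rate estimates and all $\hat\alpha^1_{mn}$ be exact. After $k$ samples from a pair, CU 1 estimates its rate as $\hat R=4+1/(k+1)$. It always expects to be accepted, with utility $(\hat R-1)/2-\theta>0$. Hence it strictly prefers whichever pair it has sampled less.

Suppose that (\ref{goal}) holds. CU 1 obtains a sample whenever it proposes and CU 2 does not explore, and so with probability $1-o(1)$ in period $t$. Let $\Delta_t$ be the absolute difference between its two sample counts, and let $E_t=\{\Delta_t=\Delta_{t-1}+1\}$. Each sample changes this difference by $\pm1$, so
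\begin{equation*}
\mathbb{E}[\Delta_t]-\mathbb{E}[\Delta_{t-1}]=2\Pr\{E_t\}-1+o(1).
\end{equation*}
As $\Delta_t\ge0$, it follows that $\limsup_t\Pr\{E_t\}\ge1/2$.

On $E_t$, CU 1 is at the pair it has sampled strictly more often, and the other pair is its only better reply. For large $t$, with conditional probability at least $\xi(1-\xi)/4$, it switches in period $t+1$ while CU 2 repeats. If $\mu_{\mathbf{b}^t}$ was stable, both CUs now propose to the same pair. Therefore
\begin{equation*}
\limsup_{t\to\infty}\Pr\{\mu_{\mathbf{b}^{t+1}}\text{ is not an SM}\}\ge\xi(1-\xi)/8>0,
\end{equation*}
which contradicts (\ref{goal}).

\section{Conclusion}
The convergence theorem of Yuan \emph{et al.} follows from the strong law, two extremal choices and one drift inequality. This argument applies to every vanishing, non-summable exploration schedule and to every rule for choosing among better replies. The tacit hypothesis of strict preferences cannot be removed in general. We leave open whether it can be removed when all relay samples have positive variance.

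\end{document}
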